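\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bth}{\bs{\theta}}
\newcommand{\hth}{\hat{\bs{\theta}}}
\newcommand{\tth}{\tilde{\bs{\theta}}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\E}{\mathcal{E}}

\title{\bf A Short Proof of Exact Finite Smoothing for Kernel Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel quantile regression is hard to compute because its loss function has a
kink. Tang, Gu and Wang showed that finitely many smoothed problems with linear
constraints nevertheless yield its exact solution. Their proof combines a
uniform approximation argument, which controls the constraints that are added,
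with a comparison of Karush--Kuhn--Tucker systems, which identifies the final
iterate. In this paper, we obtain both conclusions from one inequality: the
excess objective of an iterate is at most $\gamma/(8n)$ times the number of
constraints it adds, where $\gamma$ is the smoothing parameter and $n$ is the
sample size. The inequality holds because a convex quadratic lies above its
tangent plane. The new proof covers the whole original range of $\gamma$,
relaxes one of its two restrictions by a factor of two, and applies unchanged
to other smooth surrogates and to non-crossing kernel quantile regression.
\end{abstract}

\section{Introduction}\label{sec:intro}

Quantile regression \citep{KB78} describes how predictors affect each part of
the distribution of a response. Its extension to reproducing kernel Hilbert
spaces, kernel quantile regression \citep[KQR,][]{TS06,LL07}, is a standard way
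to estimate conditional quantiles that are not linear in the predictors.

The check loss that defines these estimators is not differentiable at zero, and
a common remedy is to smooth it \citep{yi17,he23}. Smoothing changes the
minimizer, but the original one can often be recovered in finitely many steps.
This was shown for linear $\ell_1$ estimation by \citet{MN93}, with a later
refinement by \citet{pinar04}, and for linear quantile regression by
\citet{chen07}. Finite smoothing has since been developed for kernel support
vector machines \citep{WZ22} and for high-dimensional models \citep{TZW24}, and
it underlies the recent library \texttt{TorchKM} \citep{torchkm}. For an
approach to KQR that avoids smoothing the loss, see \citet{DLZ25}.

Our subject is the exactness theorem behind the \texttt{fastkqr} algorithm of
\citet{TGW24}. The algorithm minimizes a smoothed objective, constrains every
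small residual to be zero, and repeats. Their Theorems~2 and~3 assert that, for
a small smoothing parameter, no wrong constraint is ever added and the final
iterate is the exact KQR solution. The only proof we know is theirs, and it
treats the two assertions by different means. The first rests on a two-sided
uniform bound between the smoothed and original objectives. For the second,
they form a Lagrangian, derive the Karush--Kuhn--Tucker (KKT) system of the
smoothed problem, convert it into subdifferential inclusions, and recognize
these as the KKT system of an auxiliary constrained non-smooth problem.

The main contribution of this paper is to replace both arguments with a single
inequality, Lemma~\ref{lem:gap}. We replace each loss term with a linear
function whose slope is that of the smoothed loss at the current iterate. The
result is a convex quadratic lying below the KQR objective, and its tangent
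plane gives the inequality. No uniform approximation bound, Lagrange
multiplier, subdifferential or auxiliary non-smooth problem is needed. The
device is a form of weak duality. Reading the derivative of a smoothed loss as
a dual variable is classical \citep{MN93,nesterov05}, and the resulting error
term is a Fenchel--Young gap; see \citet{AC26} for a recent use of such gaps in
stopping rules. Our observation is that only the newly added constraints
contribute to this gap, so that one estimate proves both assertions.

Our second contribution concerns non-crossing kernel quantile regression
(NCKQR). For this model, \citet{TGW24} repeat their KKT analysis for the
lowest, intermediate and highest quantile levels. Our argument never computes
the gradient of the penalty, so these cases do not arise. It also covers the
unsmoothed rectified linear unit (ReLU) crossing penalty, which they set aside.

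The paper proceeds as follows. Section~\ref{sec:kqr} recalls the algorithm and
states the inequality and the exactness theorems. Section~\ref{sec:nckqr}
treats NCKQR. Section~\ref{sec:example} gives a small example explaining why
two auxiliary statements of \citet{TGW24} appear here in amended form. The
proofs are collected in the supplementary material, where
Sections~\ref{pf:gap}--\ref{pf:exact} contain the entire proof of the main
result.

\section{Finite Smoothing Algorithm}\label{sec:kqr}

We fix notation in Section~\ref{sec:surrogate}, present the main result in
Section~\ref{sec:exact}, and consider other smoothed losses in
Section~\ref{sec:alternative}. The model, the surrogate and the algorithm are
those of \citet{TGW24}.

\subsection{A smooth surrogate and its slope}\label{sec:surrogate}

Let $y_1,\ldots,y_n$ be the responses and let $\bK$ be the positive
semidefinite kernel matrix, with rows $\bK_i^\top$. For $\bth=(b,\bs\alpha)$,
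write $\br(\bth)$ for the vector of residuals
$r_i(\bth)=y_i-b-\bK_i^\top\bs\alpha$. Given $\tau\in(0,1)$ and $\lambda>0$,
KQR minimizes
\begin{equation}\label{eq:G}
G(\bth)=\frac1n\sum_{i=1}^n\rho_\tau(r_i(\bth))
+\frac\lambda2\bs\alpha^\top\bK\bs\alpha,
\qquad \rho_\tau(t)=\max\{\tau t,(\tau-1)t\}.
\end{equation}
Adding a null vector of $\bK$ to $\bs\alpha$ changes neither the residuals nor
the penalty, so we take $\bs\alpha$ in the column space of $\bK$. Let $\hth$ be
a minimizer of $G$. \citet{TGW24} assume that it is unique; we indicate where
this assumption is used.

For $\gamma>0$, the smoothed objective $G^\gamma$ is obtained from
\eqref{eq:G} by replacing $\rho_\tau$ with the differentiable function
\[
H_{\gamma,\tau}(t)=
\begin{cases}
\frac{t^2}{4\gamma}+(\tau-\frac12)t+\frac\gamma4 & \text{if } |t|\le\gamma,\\
\rho_\tau(t) & \text{if } |t|>\gamma.
\end{cases}
\]
Its slope is $\tau-\frac12+\frac{t}{2\gamma}$ on $[-\gamma,\gamma]$ and is the
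slope of $\rho_\tau$ elsewhere. Since
$\rho_\tau(t)=(\tau-\frac12)t+\frac12|t|$, we have
\begin{equation}\label{eq:slope}
\tau-1\le H'_{\gamma,\tau}(t)\le\tau
\quad\text{and}\quad
\rho_\tau(t)-tH'_{\gamma,\tau}(t)=\frac{|t|\,(\gamma-|t|)_+}{2\gamma}
\le\frac\gamma8,
\end{equation}
where $a_+=\max\{a,0\}$.

\subsection{Exactness of the finite smoothing algorithm}\label{sec:exact}

The \textit{singular set} is $S_0=\{i\colon r_i(\hth)=0\}$. Given
$S\subseteq S_0$, the \textit{set expansion method} computes a solution $\tth$
of
\begin{equation}\label{eq:sub}
\min_{\bth}\ G^\gamma(\bth)\quad\text{subject to } r_i(\bth)=0,\ i\in S,
\end{equation}
and returns
\[
\E(S)=\{i\colon |r_i(\tth)|\le\gamma\}.
\]
If problem~\eqref{eq:sub} has several solutions, any one may be used. The
\textit{finite smoothing algorithm} starts from $S=\emptyset$ and replaces $S$
with $\E(S)$ until the two agree.

The difference $\rho_\tau(t)-tH'_{\gamma,\tau}(t)$ in \eqref{eq:slope} vanishes
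at $t=0$, where the constrained residuals lie, and for $|t|>\gamma$, where the
residuals outside $\E(S)$ lie. The following lemma accordingly charges the
whole error of $\tth$ to the indices that are about to be added.

\begin{lemma}\label{lem:gap}
For every $\gamma>0$ and every $S\subseteq S_0$,
\begin{equation}\label{eq:gap}
G(\tth)-G(\hth)\le\frac{\gamma}{8n}\,|\E(S)\setminus S|.
\end{equation}
\end{lemma}

We use this inequality twice. First, its right-hand side never exceeds
$\gamma/8$. With the convention that an empty infimum is $+\infty$, define
\[
\gamma_0=\min_{i\notin S_0}|r_i(\hth)|,\qquad
\Delta=\inf\bigl\{G(\bth)-G(\hth)\colon
\|\br(\bth)-\br(\hth)\|_\infty\ge\gamma_0/2\bigr\},
\]
and $\gamma^\dagger=\min\{\gamma_0/2,8\Delta\}$.

\begin{theorem}\label{thm:expand}
If $0<\gamma<\gamma^\dagger$ and $S\subseteq S_0$, then
$S\subseteq\E(S)\subseteq S_0$.
\end{theorem}

Second, the right-hand side of \eqref{eq:gap} is zero when the algorithm stops.

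\begin{theorem}\label{thm:exact}
Let $\gamma>0$ be arbitrary. If $S\subseteq S_0$ and $\E(S)=S$, then $\tth$
minimizes $G$. If the KQR solution is unique, then $\tth=\hth$ and $S=S_0$.
\end{theorem}

Therefore, for $0<\gamma<\gamma^\dagger$, the sets produced by the algorithm
increase inside $S_0$. The algorithm stops after solving at most $|S_0|+1$
smoothed problems, and its output is an exact KQR solution.

Our $\Delta$ is the constant denoted by $\rho$ in \citet{TGW24}, whose
Theorems~2 and~3 both assume $\gamma<\gamma^*=\min\{\gamma_0/2,4\Delta\}$.
Since $\gamma^*\le\gamma^\dagger$, Theorems~\ref{thm:expand}
and~\ref{thm:exact} contain those results in full. Their statements presuppose
two routine facts: problem~\eqref{eq:sub} has a solution, and $\Delta>0$ when
$\hth$ is unique. We verify both in Section~\ref{pf:routine}.

\subsection{Alternative smoothing surrogates}\label{sec:alternative}

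The argument uses the slope of the surrogate and never its values, which leads
to the following extension.

\begin{theorem}\label{thm:general}
Replace $H_{\gamma,\tau}$ with any differentiable function $H$ such that
$\tau-1\le H'\le\tau$ everywhere and $H'(t)=\rho_\tau'(t)$ for $|t|>\gamma$.
Then $\kappa=\sup_t\{\rho_\tau(t)-tH'(t)\}$ is at most $\gamma$, and
Lemma~\ref{lem:gap} holds with $\kappa$ in place of $\gamma/8$. The conclusion
of Theorem~\ref{thm:expand} holds whenever $\gamma<\gamma_0/2$ and
$\kappa<\Delta$, and Theorem~\ref{thm:exact} holds as stated.
\end{theorem}

These conditions are met by the Moreau envelope and Nesterov's smoothing, whose
slope is $t/\gamma$ truncated to $[\tau-1,\tau]$, and by the Huber
approximation of \citet{yi17}, whose slope is $H'_{\gamma,\tau}$. They are also
met by convolution with a density supported on $[-\gamma,\gamma]$, for which
the slope is $\tau-1$ plus the distribution function. This accounts for all the
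surrogates listed by \citet{TGW24}.

\section{Non-crossing Kernel Quantile Regression}\label{sec:nckqr}

In this section, we apply the same inequality to several quantile curves fitted
jointly.

\subsection{Methodology}

Given levels $0<\tau_1<\cdots<\tau_T<1$, let $\bth$ now collect the pairs
$(b_t,\bs\alpha_t)$, and let $\br_t(\bth)$ have entries
$r_{it}(\bth)=y_i-b_t-\bK_i^\top\bs\alpha_t$. For $\lambda_1\ge0$ and
$\lambda_2>0$, NCKQR minimizes
\[
\frac1n\sum_{t=1}^T\sum_{i=1}^n\rho_{\tau_t}(r_{it}(\bth))
+\frac{\lambda_2}2\sum_{t=1}^T\bs\alpha_t^\top\bK\bs\alpha_t
+\lambda_1\sum_{t=1}^{T-1}\sum_{i=1}^n
V\bigl(r_{i,t+1}(\bth)-r_{it}(\bth)\bigr).
\]
\citet{TGW24} take $V$ to be the smooth ReLU, which is $H_{\eta,1}$ with
$\eta=10^{-5}$. The unsmoothed ReLU is $\rho_1$. With either choice, the
objective has the form
\begin{equation}\label{eq:Q}
Q(\bth)=\sum_{t=1}^m w_t\sum_{i=1}^n\rho_{\tau_t}(r_{it}(\bth))+P(\bth),
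\end{equation}
where $w_t>0$, $\tau_t\in[0,1]$, each $r_{it}$ is affine, and $P$ is convex and
differentiable. For the smooth ReLU, take $m=T$ and $w_t=1/n$, and put both
penalties in $P$. For the unsmoothed ReLU with $\lambda_1>0$, put only the
kernel penalty in $P$ and append the $T-1$ blocks
$\br_{T+t}=\br_{t+1}-\br_t$, each with weight $\lambda_1$ and level $1$.

\subsection{Exactness of the finite smoothing algorithm for NCKQR}

Let $\hth$ minimize $Q$, and set $S_{0,t}=\{i\colon r_{it}(\hth)=0\}$ and
$\gamma_{0,t}=\min_{i\notin S_{0,t}}|r_{it}(\hth)|$. Define $Q^\gamma$ by
replacing each $\rho_{\tau_t}$ in \eqref{eq:Q} with $H_{\gamma,\tau_t}$. Given
sets $S_1,\ldots,S_m$, let $\tth$ minimize $Q^\gamma$ subject to
$r_{it}(\bth)=0$ for all $t$ and all $i\in S_t$, and let
$\E_t=\{i\colon|r_{it}(\tth)|\le\gamma\}$. Finally, put $W=n\sum_t w_t$, which
equals $T$ for the smooth ReLU, and
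\begin{equation}\label{eq:DeltaQ}
\Delta_Q=\inf\bigl\{Q(\bth)-Q(\hth)\colon
\|\br_t(\bth)-\br_t(\hth)\|_\infty\ge\gamma_{0,t}/2
\text{ for some } t\bigr\}.
\end{equation}

\begin{theorem}\label{thm:nckqr}
Let $\gamma>0$, and suppose that $S_t\subseteq S_{0,t}$ for every $t$.
\begin{enumerate}
\item[(1)] If $\gamma<\min\{\gamma_{0,1}/2,\ldots,\gamma_{0,m}/2,8\Delta_Q/W\}$,
then $S_t\subseteq\E_t\subseteq S_{0,t}$ for every $t$.
\item[(2)] If $\E_t=S_t$ for every $t$, then $\tth$ minimizes $Q$. In
particular, $\tth=\hth$ when the minimizer is unique.
\end{enumerate}
\end{theorem}

Part~(2) contains Theorem~8 of \citet{TGW24}. Part~(1) corresponds to their
Theorem~7, with the factor $4$ improved to $8$ and with one correction. In the
arXiv version of their paper, the infimum in \eqref{eq:DeltaQ} is taken over
points that are far from $\hth$ at \emph{every} level. Their proof needs
\emph{some} level, and the next section shows that the statement fails without
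this change.

\section{A Numerical Example}\label{sec:example}

Nothing in this section is needed for the proofs. Take the linear kernel with
predictors $(x_1,x_2,x_3)=(0,1,3)$ and responses $(0,200,603)$. A fitted curve
is then $b+\beta x$, with $\bs\alpha^\top\bK\bs\alpha=\beta^2$. Let $T=2$,
$\lambda_2=1/600$ and $\lambda_1\ge0$, let $V$ be the smooth ReLU, and write
$G_t$ for the KQR objective at level $\tau_t$ with $\lambda=\lambda_2$.
Consider the following values.
\begin{center}
\begin{tabular}{ccccccc}
\toprule
$t$ & $\tau_t$ & $(\hat b,\hat\beta)$ & residuals & $S_{0,t}$ & $\gamma_{0,t}$
& $(z_1,z_2,z_3)$\\
\midrule
1 & 0.5 & $(0,200)$ & $(0,0,3)$ & $\{1,2\}$ & 3 & $(0,-0.5,0.5)$\\
2 & 0.9 & $(303,100)$ & $(-303,-203,0)$ & $\{3\}$ & 203 & $(-0.1,-0.1,0.2)$\\
\bottomrule
\end{tabular}
\end{center}
In each row, $\sum_i z_i=0$, $\sum_i z_ix_i=\hat\beta/200$, and
$\rho_{\tau_t}(r_i)=z_ir_i$ at the listed residuals. Hence, with
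$r_i=y_i-b-\beta x_i$,
\begin{equation}\label{eq:example}
3\bigl[G_t(b,\beta)-G_t(\hat b,\hat\beta)\bigr]
=\frac{(\beta-\hat\beta)^2}{400}
+\sum_{i=1}^3\bigl[\rho_{\tau_t}(r_i)-z_ir_i\bigr].
\end{equation}
All the summands are nonnegative. Their sum is at least $0.5|r_1|$ when $t=1$
and at least $0.3|r_3|$ when $t=2$, so each row gives the unique KQR solution.
The crossing penalty is nonnegative and vanishes at this pair, which is
therefore the unique NCKQR solution.

If a fitted value at level~2 moves by $\gamma_{0,2}/2$ or more, then
$|r_3|+3|\beta-100|\ge101.5$. Thus $|r_3|\ge10$ or $|\beta-100|\ge30$, and by
\eqref{eq:example} the objective rises by at least $3/4$. With ``every'' in
place of ``some'' in \eqref{eq:DeltaQ}, the threshold
$\min\{\gamma_{0,1}/2,\gamma_{0,2}/2,4\Delta_Q/T\}$ would consequently be
$3/2$.

Now take $\gamma=1$, $S_1=\{1\}$ and $S_2=\{3\}$, and first solve the two
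smoothed problems separately. Each is strictly convex in the slope. At
level~1, we have $b=0$ and, writing $\beta=200+d$, residuals $(0,-d,3-3d)$. For
$2/3\le d\le1$, the derivative of $3G_1^\gamma$ is $5.005d-3.5$, which vanishes
at $d=100/143$. The third residual is then $129/143<\gamma$. At level~2, we
have $b=603-3\beta$, and the derivative of $3G_2^\gamma$ at $\beta=100$ is
\begin{equation}\label{eq:level2}
3H'_{\gamma,0.9}(-303)+2H'_{\gamma,0.9}(-203)+0.5,
\end{equation}
which is zero. The second curve exceeds the first by at least $129/143>\eta$ at
each $x_i$, so this pair also solves the joint smoothed problem. We conclude
that $3\in\E_1\setminus S_{0,1}$, although $\gamma<3/2$.

The same example bears on Proposition~1 of \citet{TGW24}, which asserts that
problem~\eqref{eq:sub} with $S=S_0$ returns $\hth$, and which is stated with no
condition on $\gamma$. For $\gamma<\gamma^\dagger$ this follows from
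Theorems~\ref{thm:expand} and~\ref{thm:exact}. Some condition is necessary,
because \eqref{eq:level2} is positive for every $\gamma>203$.

\section{Discussions}

We have derived the exactness of finite smoothing for KQR from one bound on the
excess objective. The bound is always small, which keeps the constraints inside
the singular set, and it is zero when no constraint is added, which makes the
last iterate exact. The same reasoning handles other surrogates and several
quantile levels.

As in \citet{TGW24}, the threshold on $\gamma$ depends on the unknown solution,
and each smoothed problem is assumed to be solved exactly. An implementation
must therefore still decrease $\gamma$ and check optimality. Accounting for the
error of the inner solver is a natural next step.

\begin{thebibliography}{99}

\bibitem[Aubin-Frankowski and de~Castro(2026)]{AC26}
P.-C. Aubin-Frankowski and Y.~de~Castro.
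Fenchel--Young duality gaps: Certified early stopping for regularized inverse
problems. arXiv:2609.17629, 2026.

\bibitem[Chen(2007)]{chen07}
C.~Chen. A finite smoothing algorithm for quantile regression.
\emph{Journal of Computational and Graphical Statistics}, 16:136--164, 2007.

\bibitem[Deng et~al.(2025)]{DLZ25}
S.~Deng, X.~Li, and Y.~Zhang. Scalable kernel quantile regression: A
preconditioned augmented Lagrangian method. arXiv:2510.07929, 2025.

\bibitem[He et~al.(2023)]{he23}
X.~He, X.~Pan, K.~M. Tan, and W.-X. Zhou. Smoothed quantile regression with
large-scale inference. \emph{Journal of Econometrics}, 232:367--388, 2023.

\bibitem[Koenker and Bassett(1978)]{KB78}
R.~Koenker and G.~Bassett. Regression quantiles.
\emph{Econometrica}, 46:33--50, 1978.

\bibitem[Li et~al.(2007)]{LL07}
Y.~Li, Y.~Liu, and J.~Zhu. Quantile regression in reproducing kernel Hilbert
spaces. \emph{Journal of the American Statistical Association}, 102:255--268,
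2007.

\bibitem[Madsen and Nielsen(1993)]{MN93}
K.~Madsen and H.~B. Nielsen. A finite smoothing algorithm for linear $\ell_1$
estimation. \emph{SIAM Journal on Optimization}, 3:223--235, 1993.

\bibitem[Nesterov(2005)]{nesterov05}
Y.~Nesterov. Smooth minimization of non-smooth functions.
\emph{Mathematical Programming}, 103:127--152, 2005.

\bibitem[P{\i}nar(2004)]{pinar04}
M.~\c{C}. P{\i}nar. Finite computation of the $\ell_1$ estimator from Huber's
M-estimator in linear regression. \emph{Computing}, 72:365--384, 2004.

\bibitem[Takeuchi et~al.(2006)]{TS06}
I.~Takeuchi, Q.~V. Le, T.~D. Sears, and A.~J. Smola. Nonparametric quantile
estimation. \emph{Journal of Machine Learning Research}, 7:1231--1264, 2006.

\bibitem[Tang et~al.(2024a)]{TGW24}
Q.~Tang, Y.~Gu, and B.~Wang. fastkqr: A fast algorithm for kernel quantile
regression. arXiv:2408.05393, 2024a.

\bibitem[Tang et~al.(2024b)]{TZW24}
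Q.~Tang, Y.~Zhang, and B.~Wang. Finite smoothing algorithm for high-dimensional
support vector machines and quantile regression. In \emph{Proceedings of the
41st International Conference on Machine Learning}, PMLR 235:47865--47884,
2024b.

\bibitem[Wang and Zou(2022)]{WZ22}
B.~Wang and H.~Zou. Fast and exact leave-one-out analysis of large-margin
classifiers. \emph{Technometrics}, 64:291--298, 2022.

\bibitem[Yi and Huang(2017)]{yi17}
C.~Yi and J.~Huang. Semismooth Newton coordinate descent algorithm for
elastic-net penalized Huber loss regression and quantile regression.
\emph{Journal of Computational and Graphical Statistics}, 26:547--557, 2017.

\bibitem[Zhang et~al.(2026)]{torchkm}
Y.~Zhang, G.~Jia, J.~Ding, and B.~Wang. TorchKM: A GPU-oriented library for
kernel learning and model selection. arXiv:2606.06742, 2026.

\end{thebibliography}

\newpage
\appendix
\setcounter{equation}{0}
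\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\section{Technical Proofs}

\subsection{Proof of Lemma~\ref{lem:gap}}\label{pf:gap}

Put $z_i=H'_{\gamma,\tau}(r_i(\tth))$ and consider the convex quadratic
\[
L(\bth)=\frac1n\sum_{i=1}^n z_i\,r_i(\bth)
+\frac\lambda2\bs\alpha^\top\bK\bs\alpha .
\]
We have $L\le G$ because $\tau-1\le z_i\le\tau$, and
$\nabla L(\tth)=\nabla G^\gamma(\tth)$ by the chain rule. Hence
\begin{equation}\label{eq:chain}
G(\hth)\ \ge\ L(\hth)\ \ge\ L(\tth)+\nabla G^\gamma(\tth)^\top(\hth-\tth)
\ \ge\ L(\tth).
\end{equation}
The last step holds because $S\subseteq S_0$ makes the segment from $\tth$ to
$\hth$ feasible for problem~\eqref{eq:sub}, so that $\tth$ minimizes $G^\gamma$
on this segment. It follows that
\[
G(\tth)-G(\hth)\le G(\tth)-L(\tth)
=\frac1n\sum_{i=1}^n\bigl[\rho_\tau(r_i(\tth))-z_i\,r_i(\tth)\bigr].
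\]
By \eqref{eq:slope}, each summand is at most $\gamma/8$, and it is zero if
$i\in S$ or $i\notin\E(S)$. \qed

\subsection{Proof of Theorem~\ref{thm:expand}}\label{pf:expand}

The constraints in problem~\eqref{eq:sub} give $S\subseteq\E(S)$.
Lemma~\ref{lem:gap} gives $G(\tth)-G(\hth)\le\gamma/8<\Delta$, and we conclude
as in \citet{TGW24}. By the definition of $\Delta$, we have
$\|\br(\tth)-\br(\hth)\|_\infty<\gamma_0/2$. Every $i\notin S_0$ thus satisfies
$|r_i(\tth)|>\gamma_0/2>\gamma$, that is, $i\notin\E(S)$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{pf:exact}

Lemma~\ref{lem:gap} gives $G(\tth)\le G(\hth)$, so $\tth$ minimizes $G$. Under
uniqueness, $\tth=\hth$, and then $S_0\subseteq\E(S)=S\subseteq S_0$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

The quantity $\rho_\tau(t)-tH'(t)$ is $t$ times a difference of two numbers in
$[\tau-1,\tau]$, so it is at most $|t|$. It vanishes for $t=0$ and for
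$|t|>\gamma$, and hence $\kappa\le\gamma$. With $z_i=H'(r_i(\tth))$, the
argument of Section~\ref{pf:gap} applies with each summand bounded by $\kappa$.
Sections~\ref{pf:expand} and~\ref{pf:exact} then apply with $\kappa$ in place
of $\gamma/8$. \qed

\subsection{Proof of Theorem~\ref{thm:nckqr}}

Put $z_{it}=H'_{\gamma,\tau_t}(r_{it}(\tth))$ and
$L(\bth)=\sum_t w_t\sum_i z_{it}\,r_{it}(\bth)+P(\bth)$. Note that
\eqref{eq:slope} holds for all $\tau\in[0,1]$. The function $L$ is convex,
satisfies $L\le Q$, and has the same gradient as $Q^\gamma$ at $\tth$. Since
$\hth$ is feasible, \eqref{eq:chain} holds with $Q$ and $Q^\gamma$ in place of
$G$ and $G^\gamma$. Therefore,
\[
Q(\tth)-Q(\hth)\le Q(\tth)-L(\tth)
\le\frac\gamma8\sum_{t=1}^m w_t\,|\E_t\setminus S_t|\le\frac{\gamma W}{8}.
\]
In part~(1), the last bound is less than $\Delta_Q$, so
$\|\br_t(\tth)-\br_t(\hth)\|_\infty<\gamma_{0,t}/2$ for every $t$. Hence
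$|r_{it}(\tth)|>\gamma_{0,t}/2>\gamma$ for $i\notin S_{0,t}$, while the
constraints give $S_t\subseteq\E_t$. In part~(2), the sum over $t$ is zero, so
$\tth$ minimizes $Q$. \qed

\subsection{Existence of the iterates and positivity of the threshold}
\label{pf:routine}

The smoothed loss is continuous and tends to $+\infty$ at both ends of the real
line, and the penalty is positive definite on the column space of $\bK$. On a
sublevel set of $G^\gamma$, both $\bs\alpha$ and the residuals are therefore
bounded, and so is $b$. The feasible set of problem~\eqref{eq:sub} is closed
and contains $\hth$, so the minimum is attained.

Suppose that $\hth$ is the unique minimizer of $G$. Choose a closed ball of
positive radius centered at $\hth$ on which
$\|\br(\bth)-\br(\hth)\|_\infty<\gamma_0/2$. By compactness and uniqueness,
$G-G(\hth)$ has a positive minimum $c$ on the boundary of the ball. A convex
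function is nondecreasing along each ray from a minimizer, so $G-G(\hth)\ge c$
outside the ball. Thus $\Delta\ge c>0$.

Both arguments apply to NCKQR with either choice of $V$, since the crossing
terms and their smoothed versions are continuous, convex and nonnegative.

\end{document}
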